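\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{\textbf{When Can Many Studies Resolve a Threshold\\ That One Study Cannot?}\\[6pt]
Exact Minimax Limits for Populations of Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One study of size $n$ cannot resolve a relevance threshold $\Delta_n=o(n^{-1/2})$. A collection of $m$ studies, each with its own effect, may still reveal what share of the effects is negligible. This paper finds the exact asymptotic minimax risk for that share in general parametric models.

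Let $I_0$ be the Fisher information, and define the pooled resolution index
\[
\Lambda_n=\Delta_n\sqrt{nI_0\log m}.
\]
Suppose that $m\to\infty$, $\log m=o(n)$, and $\Lambda_n\to\kappa$. Under quadratic-mean differentiability and a standard testability condition, the risk is asymptotically at most $\rho(\kappa)$, the error of the best uniform approximation to the relevance indicator by functions of bandwidth $\kappa$. If the model is also analytic in total variation, the risk converges to $\rho(\kappa)$. This holds in every fixed dimension, and it extends to study-specific nuisance parameters and to the share of significant findings that are negligible. For an interval with relative margin $\varepsilon$, we obtain $\rho(\kappa)=\frac12\cosh^{-2}(\kappa\sqrt\varepsilon)$ on an explicit range of $\kappa$.

Among regular location models, analyticity is also necessary for this law. In every nonanalytic one, subexponentially many studies resolve the threshold $1/n$, at which every analytic model has trivial risk. For stable errors of index $\beta<1$ we find the exact index that replaces $\Lambda_n$, at every growth rate of $m$. It departs from the Fisher index when $\log m$ reaches order $n^{\beta/(2-\beta)}$.
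\end{abstract}

\section{Introduction}

A relevance threshold separates effects that matter from effects that do not. Whether data can place an effect on one side of it depends on how it compares with sampling error. Hait (2026) measured this comparison by
\[
\lambda_n=\sqrt{nI_0}\,\Delta_n
\]
and proved that negligible and meaningful effects cannot be told apart when $\lambda_n\to0$. That paper also considered a population of effects $\Theta\sim G$. It showed that the mass of $G$ inside the relevance region governs the limiting proportion of significant findings that are negligible.

That mass is unknown in applications. It has to be learned from the same studies whose individual effects are unresolved. The two results therefore lead to a further question:

\begin{quote}
\emph{How fine a threshold can a population of studies resolve, and is the answer still determined by Fisher information?}
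\end{quote}

Local asymptotic normality does not settle this. It approximates one study with error $o(1)$, whereas $m$ studies detect differences of order $m^{-1/2}$, and $m$ may be nearly exponential in $n$. Features that disappear in the Gaussian limit can then carry most of the information about $G$.

We prove three results about the index
\begin{equation}
\Lambda_n=\lambda_n\sqrt{\log m}.
\label{eq:index}
\end{equation}
First, Theorem~\ref{thm:main} gives the exact limit
\[
R_n^*\longrightarrow\rho(\kappa),\qquad\Lambda_n\to\kappa,
\]
for regular analytic models and all subexponential $m$. The function $\rho$ does not depend on the model. Informally, the studies reveal the characteristic function of $G$ without noise up to frequency $\sqrt{nI_0\log m}$, and in the worst case reveal nothing beyond it. The upper bound needs no smoothness other than quadratic-mean differentiability at one point.

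Second, Theorem~\ref{thm:dichotomy} shows that a regular location model obeys this law if and only if it is analytic. Infinite differentiability is not enough. Two models with the same Fisher information can have limiting risks $1/2$ and $0$ along the same sequence $(n,m,\Delta_n)$.

Third, Theorem~\ref{thm:stable} solves a family of nonanalytic models exactly. The same function $\rho$ appears, and the index becomes an optimal division of $\log m$ between Fisher information and the roughness of the error density.

\section{Related work and distinction from existing deconvolution bounds}

For Gaussian errors, the gain of $\sqrt{\log m}$ is the classical logarithmic rate of deconvolution (Carroll and Hall, 1988; Fan, 1991). Butucea and Tsybakov (2008) obtain sharp constants for density deconvolution with a fixed supersmooth error law. Hiding a perturbation beyond an effective frequency cutoff is an idea from this literature. Jin (2008) uses Fourier inversion to estimate the proportion of nonzero normal means. Brennan et al.\ (2020) give conservative estimates of the share of effects above a threshold, with matching lower bounds for two-point Gaussian mixtures.

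The duality between uniform approximation and least favorable priors is also established. We take it from Lepski et al.\ (1999) and Cai and Low (2011). The latter find the exact constant for the average absolute value of bounded normal means, and the rate for unbounded means. Polyanskiy and Wu (2019) give a general duality up to constant factors, and Kania et al.\ (2025) study related tolerant tests.

The closest results with both $n$ and $m$ growing concern binomial data. Following Tian et al.\ (2017), Vinayak et al.\ (2019) prove that the minimax Wasserstein rate for $G$ is $(n\log m)^{-1/2}$ when $\log m\lesssim n\lesssim m^{2/9-\delta}$. Lee and Kennedy (2026) determine the rates for a smooth binomial mixing density in all regimes. These results hold up to constants and use the polynomial form of the binomial likelihood. For more general models with finitely many outcomes, Beyhum et al.\ (2026) estimate smooth averages over $G$ with exponentially small bias.

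Thus the order $(n\log m)^{-1/2}$ is familiar in Gaussian and binomial models. What is new here is the exact risk in general models, which have neither a convolution structure nor a system of orthogonal polynomials, and the identification of the regularity under which Fisher information determines that risk.

\section{Individual and pooled resolution}

\subsection{The share of negligible effects}

Let $P_\theta$ have density $p_\theta$, where $\theta$ ranges over a Borel subset of $\R^d$ containing a neighborhood of zero. Effects $\Theta_1,\ldots,\Theta_m$ are drawn independently from an arbitrary unknown law $G$. Given the effects, study $i$ consists of $n$ independent observations from $P_{\Theta_i}$. Throughout, $n\to\infty$, $m=m_n\to\infty$, $\Delta_n\to0$, and $\ell=\log m$. The letters $c,C$ denote positive constants that do not depend on $n$.

The relevance region is $\Delta_n\mathcal C$, where $\mathcal C$ is compact and convex with zero in its interior. The basic case is $\mathcal C=[-1,1]$. Fix $\varepsilon\in(0,1)$. Let $w_-$ be the indicator of $(1-\varepsilon)\mathcal C$, let $w_+$ be the indicator of the interior of $(1+\varepsilon)\mathcal C$, and put
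\[
S_\pm(G)=\int w_\pm(\theta/\Delta_n)\,dG(\theta).
\]
As in Hait (2026), effects within the margin may be counted on either side. The minimax risk is accordingly
\begin{equation}
R_n^*=\inf_T\sup_G E_G\operatorname{dist}\bigl(T,[S_-(G),S_+(G)]\bigr).
\label{eq:risk}
\end{equation}
The constant estimator $T=1/2$ has risk $1/2$. The loss is convex in $T$, so allowing randomized estimators does not change $R_n^*$.

We use three conditions on the model.

\begin{itemize}
\item[(Q)] The model is differentiable in quadratic mean at zero, with nonsingular Fisher information. After a linear change of parameter, the information matrix is $I_0$ times the identity.
\item[(T)] For every $\delta>0$ there is a test $\phi$, based on finitely many observations, with $E_0\phi<\inf_{|\theta|\ge\delta}E_\theta\phi$.
\item[(A)] The model is analytic in total variation at zero. That is, $p_\theta=\sum_\alpha\theta^\alpha c_\alpha$ in $L^1$ near zero, where $\alpha$ runs over multi-indices and $\sum_\alpha r^{|\alpha|}\|c_\alpha\|_1<\infty$ for some $r>0$.
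\end{itemize}

Condition (T) is equivalent to the testing condition of the Bernstein--von Mises theorem (van der Vaart, 1998, Chapter~10). Condition (A) holds if $\theta\mapsto p_\theta(x)$ extends holomorphically to a fixed complex ball with an integrable envelope. Examples are exponential families at interior points and the logistic and Student location models. Densities may vanish, and no moments of likelihood ratios are assumed.

\subsection{Band-limited approximation}

The spectrum of a function is the support of its Fourier transform. Let $\mathcal B_\kappa$ consist of the bounded continuous real functions with spectrum in $\{|\omega|\le\kappa\}$. Define
\begin{equation}
\rho(\kappa)=\inf\{r\ge0:\ w_--r\le F\le w_++r\text{ for some }F\in\mathcal B_\kappa\},
\qquad\rho(\infty)=0.
\label{eq:rho}
\end{equation}
Since $\mathcal B_0$ contains only constants, $\rho(0)=1/2$. Also $\rho(\kappa)>0$ for finite $\kappa$. Otherwise a weak-$*$ limit of approximants would be a nonzero band-limited function with compact support, which is impossible because such functions are analytic.

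Let $\mathcal D_\kappa$ consist of the real functions
\begin{equation}
F(x)=\int_{|\omega|\le\kappa_0}\hat F(\omega)e^{i\omega\cdot x}\,d\omega,
\qquad\kappa_0<\kappa,\quad\hat F\in L^1.
\label{eq:F}
\end{equation}
They are uniformly continuous and vanish at infinity. Let $\mathcal H_\kappa$ consist of the real Schwartz functions $h$ with compact spectrum in $\{|\omega|>\kappa\}$ and $\int|h|=2$. Their positive and negative parts $h^\pm$ are probability densities.

\begin{lemma}[Approximants and their duals]
\label{lem:dual}
(a) If $0<\kappa\le\infty$ and $r>\rho(\kappa)$, some $F\in\mathcal D_\kappa$ satisfies $w_--r\le F\le w_++r$.

(b) If $\kappa<\infty$ and $0<r<\rho(\kappa)$, some $h\in\mathcal H_\kappa$ satisfies $\int w_-h^--\int w_+h^+>2r$.
\end{lemma}

The proof is in Appendix~A.1. Part (a) with $\kappa=\infty$ shows that $\rho(\kappa)\to0$ as $\kappa\to\infty$.

\subsection{Reduction to one study}

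Write $p_\theta^{\otimes n}$ for the density of one study, and set $0/0=0$.

Call $F$ \emph{estimable} if, for every $\eta>0$, there are statistics $U_n$ of one study such that
\[
\limsup_n\sup_\theta|E_\theta U_n-F(\theta/\Delta_n)|\le\eta,
\qquad\sup_\theta E_\theta U_n^2=o(m).
\]
Call $h$ \emph{invisible} if there are probability measures $\pi_n$ and functions $0\le\chi_n\le1$, both supported in the parameter set, such that $\chi_n(\Delta_nx)\to1$ for every $x$ and
\begin{equation}
m\int\frac{q_n^2}{b_n}\to0,
\qquad q_n=\int p_\theta^{\otimes n}\,d\nu_n(\theta),
\qquad b_n=\int p_\theta^{\otimes n}\,d\pi_n(\theta),
\label{eq:invisible}
\end{equation}
where $d\nu_n=\chi_n(\theta)\Delta_n^{-d}h(\theta/\Delta_n)\,d\theta$.

\begin{lemma}[Two reductions]
\label{lem:reduce}
(a) If $\kappa>0$ and every $F\in\mathcal D_\kappa$ is estimable, then $\limsup R_n^*\le\rho(\kappa)$.

(b) If $\kappa<\infty$ and every $h\in\mathcal H_\kappa$ is invisible, then $\liminf R_n^*\ge\rho(\kappa)$.
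\end{lemma}

\begin{proof}
(a) Take $F$ from Lemma~\ref{lem:dual}(a) and average $U_n$ over the studies. Uniformly in $G$, the variance of the average tends to zero, and its mean is within $r+\eta+o(1)$ of $[S_-(G),S_+(G)]$.

(b) Take $h$ from Lemma~\ref{lem:dual}(b), and define
\[
G^\pm=(1-\eta)\nu_n^\pm+\{1-(1-\eta)\nu_n^\pm(\R^d)\}\pi_n.
\]
The weights on $\pi_n$ are at least $\eta$ and tend to $\eta$. By dominated convergence, $S_-(G^-)-S_+(G^+)>2r$ for small fixed $\eta$ and large $n$.

The two marginal densities of one study are at least $\eta b_n$ and differ by $(1-\eta)(q_n-b_n\int q_n)$. Their chi-square divergence is therefore at most $\eta^{-1}\int q_n^2/b_n=o(1/m)$. Hence the laws of all $m$ studies merge in total variation. The two losses of any estimate sum to at least $2r$, so $\liminf R_n^*\ge r$.
\end{proof}

\section{A pooled resolution boundary}

\begin{theorem}[Exact pooled resolution law]
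\label{thm:main}
Assume (Q) and (T). Suppose that $\log m=o(n)$ and $\Lambda_n\to\kappa\in[0,\infty]$. Then
\[
\limsup_{n\to\infty}R_n^*\le\rho(\kappa).
\]
If (A) also holds, then $R_n^*\to\rho(\kappa)$.
\end{theorem}

\begin{proof}
The upper bound at $\kappa=0$ and the lower bound at $\kappa=\infty$ are trivial. The other cases follow from Lemma~\ref{lem:reduce} and Propositions~\ref{prop:inside} and~\ref{prop:outside} below.
\end{proof}

In an analytic model, the share is therefore consistently estimable exactly when $\Lambda_n\to\infty$. For any threshold with $n^{-1}\ll\Delta_n\ll n^{-1/2}$, taking $\log m\sim\kappa^2/\lambda_n^2$ gives limiting risk $\rho(\kappa)$.

\begin{remark}[Other targets]
The proof is unchanged if $w_-=w_+$ is a continuous utility with compact support. Then $\rho(\kappa)$ is its uniform distance from $\mathcal B_\kappa$. The theorem also holds for fixed effects, with $G$ replaced by their empirical law. The upper bound is uniform in each effect, and effects drawn from $G^\pm$ have empirical shares within $O(m^{-1/2})$ of the population shares in mean.
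\end{remark}

\subsection{Inside the band: achievability}

Fourier inversion divides by the characteristic function of the noise, which a general model does not have. We use instead the Poisson product from the simulation literature (Beskos et al., 2006), applied to a truncated score.

\begin{proposition}[Estimability under quadratic-mean differentiability]
\label{prop:inside}
Assume (Q), (T), $\ell=o(n)$, and $\Lambda_n\to\kappa\in(0,\infty]$. Then every $F\in\mathcal D_\kappa$ is estimable.
\end{proposition}

\begin{proof}
With $\kappa_0$ as in \eqref{eq:F}, choose $\eta\in(0,1/4)$ so that $(1+2\eta)\kappa_0^2<(1-2\eta)\kappa^2$.

Truncate the score at zero at a high level, center it, and multiply by the inverse of its cross-covariance with the score. This gives a bounded vector statistic $\psi$ with $E_0\psi=0$, with identity cross-covariance with the score, and with $E_0(t\cdot\psi)^2\le(1+\eta)|t|^2/I_0$ for all $t$. By (Q),
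\[
\mu(\theta):=E_\theta\psi=\theta+o(|\theta|).
\]
Choose $\delta>0$ such that, for $|\theta|\le\delta$,
\begin{equation}
|\mu(\theta)-\theta|\le|\theta|/2,
\qquad E_\theta(t\cdot\psi)^2\le(1+2\eta)|t|^2/I_0.
\label{eq:local}
\end{equation}

Apply the test in (T) to disjoint blocks of the first $\lfloor\eta n\rfloor$ observations. Let $A$ indicate that the average of these tests is below the midpoint of the gap in (T). Hoeffding's inequality and continuity in total variation at zero give $\delta'>0$ such that, for large $n$,
\begin{equation}
\inf_{|\theta|\le\delta'}E_\theta A\ge1-e^{-cn},
\qquad\sup_{|\theta|\ge\delta}E_\theta A\le e^{-cn}.
\label{eq:screen}
\end{equation}

Let $Y_1,Y_2,\ldots$ be the remaining observations, continued to an infinite sample for the analysis. Let $N$ be an independent Poisson variable with mean $n'=(1-2\eta)n$, and set
\[
W(t)=\prod_{j=1}^N\Bigl\{1+\frac{i\,t\cdot\psi(Y_j)}{n'}\Bigr\}.
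\]
The Poisson generating function gives two exact identities:
\begin{equation}
E_\theta W(t)=e^{it\cdot\mu(\theta)},
\qquad E_\theta|W(t)|^2=\exp\{E_\theta(t\cdot\psi)^2/n'\}.
\label{eq:poisson}
\end{equation}
Define the real random variables
\[
V=\int\hat F(\omega)W(\omega/\Delta_n)\,d\omega,
\qquad U_n=A\,\mathbf1\{N\le(1-\eta)n\}\,V.
\]
The statistic $U_n$ uses only observed data.

Since $1/(nI_0\Delta_n^2)=\ell/\Lambda_n^2$, Minkowski's inequality with \eqref{eq:local} and \eqref{eq:poisson} gives $E_\theta V^2\le Cm^{1-c}$ for $|\theta|\le\delta$. Boundedness of $\psi$ gives $E_\theta V^2\le m^C=e^{o(n)}$ for all $\theta$. As $A$ is independent of $V$, \eqref{eq:screen} implies $\sup_\theta E_\theta U_n^2=o(m)$.

The event $N>(1-\eta)n$ has probability at most $e^{-cn}$. By Cauchy--Schwarz,
\[
E_\theta U_n=(E_\theta A)\,F\{\mu(\theta)/\Delta_n\}+o(1)
\]
uniformly in $\theta$. Compare this with $F(\theta/\Delta_n)$, for a fixed large $B$. On $|\theta|\le B\Delta_n$ the difference tends to zero by uniform continuity. On $B\Delta_n<|\theta|\le\delta$ it is at most $2\sup_{|x|\ge B/2}|F(x)|+o(1)$. On $|\theta|>\delta$ both terms tend to zero. Letting $B\to\infty$ shows that the bias vanishes uniformly.
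\end{proof}

\subsection{Outside the band: impossibility}

Under (A), the power series defines $p_z$ for complex $z$ near zero. We will move the mixing integral to such $z$, where a high-frequency perturbation is exponentially small. The cost is a chi-square integral involving $p_z$. Taken relative to $p_0$, this integral can be infinite even for real $z$. The next lemma shows that, relative to a local geometric mean of the densities, it is governed by Fisher information.

\begin{lemma}[The cost of an imaginary displacement]
\label{lem:imag}
Assume (Q) and (A), and fix $L\ge1$ and $\gamma>0$. There is $\eta\in(0,1]$ with the following property. For all sufficiently small $y>0$, all $\xi\in\R^d$ with $|\xi|\le Ly$, all real unit vectors $e$, and all $v\in[0,y]$,
\[
\int\frac{|p_{\xi+ive}|^2}{g_{\xi,e}}\le1+(1+\gamma)I_0y^2,
\qquad
g_{\xi,e}=\exp\Bigl\{\frac1{2\eta y}\int_{-\eta y}^{\eta y}\log p_{\xi+se}\,ds\Bigr\}.
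\]
\end{lemma}

The proof is in Appendices~A.2 and~A.3.

\begin{proposition}[Invisibility in analytic models]
\label{prop:outside}
Assume (Q), (A), $\ell=o(n)$, and $\Lambda_n\to\kappa<\infty$. Then every $h\in\mathcal H_\kappa$ is invisible.
\end{proposition}

\begin{proof}
For some $\kappa_1>\kappa$, the spectrum of $h$ is covered by finitely many half-spaces $\{\omega\cdot e_j>\kappa_1\}$ with $|e_j|=1$. A smooth partition of unity gives $h=\sum_jh_j$, where $h_j$ is entire and its Fourier transform is smooth and compactly supported in the $j$th half-space. Integration by parts gives
\begin{equation}
|h_j(x+ive_j)|\le Ce^{-\kappa_1v}(1+|x|)^{-d-1},
\qquad x\in\R^d,\ v\ge0.
\label{eq:decay}
\end{equation}

Choose $\gamma\in(0,1]$ with $(1+\gamma)\kappa<\kappa_1$, and $L$ with $\gamma(L^2-1)\ge4$. Put
\[
y=\sqrt{\frac{\ell}{nI_0}},
\qquad
\chi_n(\theta)=\exp\Bigl(-\frac{\gamma\ell\,\theta\cdot\theta}{2y^2}\Bigr)\mathbf1\{|\theta|\le Ly\}.
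\]
Then $y\to0$ and $y/\Delta_n=\ell/\Lambda_n$. It follows that $\chi_n(\Delta_nx)\to1$, and that $\kappa_1y/\Delta_n\ge(1+\gamma)\ell$ for large $n$.

Consider the contribution of $h_j$ to $q_n$, and integrate first along the chords of $\{|\theta|\le Ly\}$ parallel to $e_j$. For almost every sample the integrand is holomorphic along each chord. Cauchy's theorem replaces the chord by the other three sides of the rectangle of imaginary height $y$. Summing over $j$ gives
\[
q_n=\int p_{\xi+ive}^{\otimes n}\,d\tau(\xi,v,e),
\]
where $\tau$ is a complex measure on triples with $|\xi|\le Ly$, $0\le v\le y$, and $e\in\{e_j\}$.

The Gaussian factor has modulus $\exp\{-\gamma\ell(|\xi|^2-v^2)/(2y^2)\}$. On the top sides this is at most $m^{\gamma/2}$, and \eqref{eq:decay} contributes a factor $m^{-1-\gamma}$. On the vertical sides $|\xi|=Ly$, so the Gaussian factor is at most $m^{-2}$. There $\Delta_n^{-d}|h_j(\cdot/\Delta_n)|$ has bounded integral over $v$ and the $d-1$ transverse coordinates, again by \eqref{eq:decay}. The total variation of $\tau$ thus satisfies
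\begin{equation}
\|\tau\|\le Cm^{-1-\gamma/2}.
\label{eq:tau}
\end{equation}

Take $\eta$ from Lemma~\ref{lem:imag}, with $\gamma/2$ in place of $\gamma$. Let $b_{\xi,e}$ be the average of $p_{\xi+se}^{\otimes n}$ over $|s|\le\eta y$. Jensen's inequality, used similarly for normal mixtures by Cai and Low (2011), gives $b_{\xi,e}\ge g_{\xi,e}^{\otimes n}$. Hence
\[
\int\frac{|p_{\xi+ive}^{\otimes n}|^2}{b_{\xi,e}}
\le\{1+(1+\gamma/2)I_0y^2\}^n\le m^{1+\gamma/2}.
\]
Now set $b_n=\|\tau\|^{-1}\int b_{\xi,e}\,d|\tau|$, which is a probability mixture over real parameters. Cauchy--Schwarz and \eqref{eq:tau} give
\[
\int\frac{q_n^2}{b_n}
\le\|\tau\|\int\Bigl(\int\frac{|p_{\xi+ive}^{\otimes n}|^2}{b_{\xi,e}}\Bigr)d|\tau|
\le\|\tau\|^2m^{1+\gamma/2}\le Cm^{-1-\gamma/2}.\qedhere
\]
\end{proof}

\subsection{The critical regime: an explicit risk}

\begin{corollary}[Symmetric relevance intervals]
\label{cor:explicit}
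Let $\mathcal C=[-1,1]$. For every finite $\kappa$,
\[
\rho(\kappa)\ge\frac1{2\cosh^2(\kappa\sqrt\varepsilon)},
\]
with equality whenever $\cosh\{(1+\varepsilon)\kappa\}\le2+\cosh(2\kappa\sqrt\varepsilon)$.
\end{corollary}

\begin{proof}
Put $a=1-\varepsilon$ and $b=1+\varepsilon$, so that $b^2-a^2=4\varepsilon$. Let $F$ be feasible in \eqref{eq:rho} with error $r$. We may take $F$ even. By the Paley--Wiener theorem, $H(z)=F(\sqrt{z^2+b^2})$ is entire of exponential type at most $\kappa$. On the real line it is real and bounded by $r$. The Duffin--Schaeffer inequality states that any such function satisfies $|H(x+iv)|\le r\cosh(\kappa v)$ (Boas, 1954, Section~6.2). Therefore
\[
1-r\le F(a)=H(2i\sqrt\varepsilon)\le r\cosh(2\kappa\sqrt\varepsilon),
\]
which is the lower bound.

Let $r$ equal that bound, and take $F(x)=r\cos(\kappa\sqrt{x^2-b^2})$, the continuous form of the Chebyshev pattern of Dolph (1946). It is bounded by $r$ for $|x|\ge b$. It decreases on $[0,b]$, with $F(a)=1-r$ and $F(0)=r\cosh(\kappa b)$. The stated condition says that $F(0)\le1+r$, so $F$ is feasible.
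\end{proof}

The condition holds for small $\kappa$, so $\rho(\kappa)=\frac12-\frac12\varepsilon\kappa^2+O(\kappa^4)$. For $\varepsilon=1/2$ it still holds at $\kappa=2$, where the risk has fallen to about $0.105$.

\subsection{Significant findings and nuisance parameters}

Suppose each study applies a point-null test with power function $Q_n$. The irrelevant discovery share of Hait (2026) lies between the two quantities
\[
IDS_\pm(G)=\frac{\int w_\pm(\theta/\Delta_n)Q_n(\theta)\,dG(\theta)}{\int Q_n\,dG}.
\]

\begin{corollary}[The irrelevant discovery share]
Assume all the conditions of Theorem~\ref{thm:main}, with $\kappa<\infty$. Suppose that $Q_n(0)$ and $\inf_\theta Q_n(\theta)$ both tend to $\alpha>0$. Then the risk \eqref{eq:risk}, with $IDS_\pm$ in place of $S_\pm$, also converges to $\rho(\kappa)$.
\end{corollary}

\begin{proof}
Since $\sqrt n\Delta_n\to0$, (Q) gives $Q_n(\theta)\to\alpha$ uniformly on $|\theta|\le B\Delta_n$ for every fixed $B$. Hence $IDS_\pm=\alpha S_\pm/D+o(1)$ uniformly in $G$, where $D=\int Q_n\,dG\ge\alpha-o(1)$. For the upper bound, multiply the estimator of the share by $\alpha/\max(\alpha,\hat D)$, where $\hat D$ is the observed proportion of significant studies. This factor is at most one and is uniformly consistent for $\alpha/D$. For the lower bound, the laws $G^\pm$ of Lemma~\ref{lem:reduce} have $D\le\alpha+\eta+o(1)$, so their separation changes by only $O(\eta)+o(1)$.
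\end{proof}

Studies may also differ in variance or baseline risk. These differences need not be small.

\begin{corollary}[Study-specific nuisance parameters]
\label{cor:nuisance}
Let each study have its own parameter $(\theta,\zeta)\in[-1,1]\times\mathcal Z$, with arbitrary joint law $G$, where $\mathcal Z$ is a compact box with nonempty interior. Suppose that, on a neighborhood of this set, the model is identifiable, differentiable in quadratic mean, and analytic in total variation, with continuous nonsingular Fisher information. Let $I_*$ be the minimum over $\zeta\in\mathcal Z$ of the efficient information for $\theta$ at $(0,\zeta)$. If $\log m=o(n)$ and $\Delta_n\sqrt{nI_*\log m}\to\kappa$, then $R_n^*\to\rho(\kappa)$.
\end{corollary}

The proof is in Appendix~A.4. Estimating $\zeta$ introduces a bias of order $1/n$, and this is negligible because $\log m=o(n)$ forces $n\Delta_n\to\infty$ when $\kappa>0$.

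\section{In location models the law is equivalent to analyticity}
\label{sec:dichotomy}

Let $p_\theta=f(\cdot-\theta)$ for $\theta\in\R$. Condition (T) holds automatically. Indeed, the Kolmogorov distance from $P_0$ is bounded below on $|\theta|\ge\delta$, and the empirical distribution function is uniformly consistent.

\begin{theorem}[Analyticity dichotomy]
\label{thm:dichotomy}
Consider a location model satisfying (Q), and let $\Delta_n=1/n$.
\begin{itemize}
\item[(a)] If (A) holds, then $R_n^*\to1/2$ for every sequence with $\log m=o(n)$.
\item[(b)] If (A) fails, then $R_n^*\to0$ for some sequence with $\log m=o(n)$.
\end{itemize}
In both cases $\Lambda_n\to0$. Hence $R_n^*\to\rho(\kappa)$ holds along all the sequences of Theorem~\ref{thm:main} if and only if the model is analytic.
\end{theorem}

\begin{proof}
Here $\Lambda_n^2=I_0\ell/n\to0$, so (a) follows from Theorem~\ref{thm:main}. For (b) it suffices to prove that $R_n^*\to0$ when $m=\lceil e^{c_0n}\rceil$, for every fixed $c_0>0$. A diagonal argument then lets $c_0$ decrease slowly to zero. By Lemma~\ref{lem:reduce}(a), we must show that every $F\in\mathcal D_\infty$ is estimable for this $m$.

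\emph{Step 1: a frequency that is cheap to observe.} Let $K$ be a real even Schwartz function whose Fourier transform is supported in $[-1,1]$ and has integer translates summing to one. Put
\begin{equation}
f_k=f*(e^{ik\,\cdot}K),\qquad a_k=\|f_k\|_1=a_{-k},\qquad k\in\mathbb Z.
\label{eq:pieces}
\end{equation}
The spectrum of $f_k$ lies in $[k-1,k+1]$. Bernstein's inequality states that $\|g'\|_1\le\sigma\|g\|_1$ when $g$ has spectrum in $[-\sigma,\sigma]$ (Boas, 1954, Chapter~11). If $a_k$ decayed exponentially, then $f=\sum_kf_k$ in $L^1$ and
\[
\sum_{j\ge0}\frac{r^j\|f^{(j)}\|_1}{j!}\le\sum_ka_ke^{r(|k|+1)}<\infty
\]
for small $r$, which implies (A). So $B_k=\|K\|_1/a_k\ge1$ satisfies $\log B_k=o(k)$ along a subsequence $k\to\infty$. Fix a large $k$ in this subsequence.

Choose a complex function $s$ with $|s|\le1$ and $\int sf_{-k}=a_k$, and define
\[
\psi(x)=a_k^{-1}\int s(x+u)e^{-iku}K(u)\,du,
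\qquad
\mu(\theta)=E_\theta\psi=a_k^{-1}\int s(x)f_{-k}(x-\theta)\,dx.
\]
Then $|\psi|\le B_k$ and $|\mu|\le1$. Write $f_{-k}(x)=e^{-ikx}g(x)$. Since $g$ has spectrum in $[-1,1]$, we have $\|g(\cdot-\theta)-g\|_1\le|\theta|a_k$, and therefore $|\mu(\theta)-e^{ik\theta}|\le|\theta|$. Thus $z(\theta)=\{\mu(\theta)-1\}/(ik)$ satisfies
\begin{equation}
\Im z(\theta)\ge0\ \text{ for all }\theta,
\qquad|z(\theta)-\theta|\le2|\theta|/k\ \text{ for }|\theta|\le k^{-2}.
\label{eq:z}
\end{equation}

\emph{Step 2: multiplying the frequency.} Write $F=2\Re F_1$, where $F_1(z)=\int_0^{\kappa_0}\hat F(\omega)e^{i\omega z}\,d\omega$. On the closed upper half-plane, $F_1$ is uniformly continuous and vanishes at infinity. Consequently
\[
\epsilon_k=\sup\{|F_1(z)-F_1(x)|:x\in\R,\ \Im z\ge0,\ |z-x|\le2|x|/k\}\longrightarrow0.
\]
Use half of the study to construct $A$ as in \eqref{eq:screen}, with $\delta=k^{-2}$. Let $Y_1,Y_2,\ldots$ be the other half, and let $J=\lfloor2\kappa_0n/k\rfloor$, which is below $n/2$ for large $k$. With $N_\omega$ Poisson of mean $\omega n/k$, define
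\[
W_\omega=\sum_{j=0}^JP(N_\omega=j)\prod_{l=1}^j\psi(Y_l),
\qquad
U_n=2A\Re\int_0^{\kappa_0}\hat F(\omega)W_\omega\,d\omega.
\]
Since $|\mu|\le1$ and $P(N_{\kappa_0}>J)\to0$, we have $E_\theta W_\omega=e^{i\omega nz(\theta)}+o(1)$ uniformly in $\theta$ and $\omega$. Hence
\[
E_\theta U_n=2(E_\theta A)\Re F_1\{nz(\theta)\}+o(1).
\]
By \eqref{eq:screen} and \eqref{eq:z}, this is uniformly within $2\epsilon_k+o(1)$ of $F(n\theta)$. Here we use that $F(n\theta)\to0$ uniformly on $|\theta|>\delta'$. Finally,
\[
U_n^2\le CB_k^{2J}\le C\exp\{4\kappa_0n(\log B_k)/k\}=o(m)
\]
once $k$ is far enough along the subsequence. Since $\epsilon_k\to0$, the function $F$ is estimable.
\end{proof}

\section{Beyond Fisher information: the exact law for stable errors}

Let $f$ be the symmetric stable density with characteristic function $e^{-|u|^\beta}$, where $0<\beta<1$. It is positive and infinitely differentiable, it satisfies $f(x)\asymp(1+|x|)^{-1-\beta}$, and its location model satisfies (Q). Define
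\begin{equation}
\Omega_n=\max_{0\le s\le1}\Bigl\{\sqrt{(1-s)nI_0\ell}+(s\ell/2)^{1/\beta}\Bigr\}.
\label{eq:Omega}
\end{equation}

\begin{theorem}[Pooled resolution for stable errors]
\label{thm:stable}
For any growth rate of $m$, if $\Delta_n\Omega_n\to\kappa\in[0,\infty]$, then $R_n^*\to\rho(\kappa)$.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $F\in\mathcal D_\kappa$. For some $\gamma>0$ and large $n$, the frequencies $t=\omega/\Delta_n$ arising from \eqref{eq:F} satisfy $|t|\le(1-\gamma)\Omega_n$. Set one observation $X$ aside, and put $Z(t)=\exp(itX+|t|^\beta)$, so that $E_\theta Z(t)=e^{it\theta}$. Passing to subsequences, we may assume that $\ell/n$ is bounded away from zero or tends to zero.

In the first case $\Omega_n\sim(\ell/2)^{1/\beta}$. The statistic $\int\hat F(\omega)Z(\omega/\Delta_n)\,d\omega$ is unbiased, and its square is at most $m^{(1-\gamma)^\beta+o(1)}$.

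In the second case, let $s$ attain the maximum in \eqref{eq:Omega}, and put $a=(s\ell/2)^{1/\beta}/\Omega_n$. In the proof of Proposition~\ref{prop:inside}, replace $W(t)$ by $W\{(1-a)t\}Z(at)$. This replaces $\mu(\theta)$ by $(1-a)\mu(\theta)+a\theta$, so the bias argument is unchanged. The second moment is at most $m^C$ for every $\theta$. For $|\theta|\le\delta$ its logarithm is at most
\[
\Bigl\{\frac{1+2\eta}{1-2\eta}(1-\gamma)^2(1-s)+(1-\gamma)^\beta s+o(1)\Bigr\}\ell,
\]
which is below $(1-c)\ell$ when $\eta$ is small. So $F$ is estimable in both cases.

\emph{Lower bound.} We transfer to frequencies the truncation argument that Nagaev (1969) used for sums with stretched-exponential tails. Let $h\in\mathcal H_\kappa$, and write $h=2\Re h_1$, where $h_1$ is the positive-frequency part. It satisfies \eqref{eq:decay} for some $\kappa_1>\kappa$. Choose $\gamma\in(0,1]$ so that $t_0=\kappa_1/\Delta_n\ge(1+2\gamma)\Omega_n$ for large $n$. Take $\chi_n=1$, and let $\pi_n$ be the Cauchy law of scale $\Delta_n$. For a density $b$, write $\|g\|_b^2=\int|g|^2/b$.

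Suppose that $g_1,\ldots,g_n$ are entire and bounded on horizontal strips. For $v\ge0$,
\begin{equation}
\Bigl\|\int\Delta_n^{-1}h_1(\theta/\Delta_n)\prod_jg_j(x_j-\theta)\,d\theta\Bigr\|_{b_n}
\le Ce^{-t_0v}\prod_j\|g_j(\cdot-iv)\|_f.
\label{eq:shift}
\end{equation}
To see this, move the contour to $\theta=\xi+iv$. There \eqref{eq:decay} bounds the weight by $Ce^{-t_0v}\,d\pi_n(\xi)$. Apply Cauchy--Schwarz against $b_n=\int\prod_jf(x_j-\xi)\,d\pi_n(\xi)$, and integrate over the sample using translation invariance.

Put $y=\ell/(\gamma\Omega_n)$. Since $\Omega_n$ is at least both $\sqrt{nI_0\ell}$ and $(\ell/2)^{1/\beta}$, considering $\ell\le\sqrt n$ and $\ell>\sqrt n$ separately gives $y\le Cn^{-c}$. With $f_k$ as in \eqref{eq:pieces}, let $k_0=\lceil y^{-1/2}\rceil$ and $g=\sum_{|k|\le k_0}f_k$. Appendix~A.5 shows that, uniformly in $0\le v\le y$,
\begin{equation}
\|f_k(\cdot-iv)\|_f\le Ce^{|k|v-|k|^\beta},
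\qquad
1\le\|g(\cdot-iv)\|_f^n\le Ce^{\{1+o(1)\}nI_0v^2/2}.
\label{eq:stablebounds}
\end{equation}

Substitute $f=g+\sum_{|k|>k_0}f_k$, a series that converges absolutely and uniformly, into each factor of the likelihood. A term of the expansion selects a set $S\subset\{1,\ldots,n\}$ and frequencies $k_j$ for $j\in S$. Let $\sigma=\sum_{j\in S}|k_j|$. We claim that there is $v\in[0,y]$ with $nI_0v^2\le\ell$ such that
\begin{equation}
D:=(t_0-\sigma)v-nI_0v^2/2\ge0,
\qquad D+\sigma^\beta\ge(1+\gamma)^\beta\ell/2.
\label{eq:claim}
\end{equation}
If $\sigma^\beta\ge(1+\gamma)^\beta\ell/2$, take $v=0$. Otherwise write $\sigma=(1+\gamma)(s\ell/2)^{1/\beta}$ with $0\le s<1$, and put $v_0=\sqrt{(1-s)\ell/(nI_0)}$. By \eqref{eq:Omega},
\[
t_0-\sigma\ge\gamma\Omega_n+(1+\gamma)nI_0v_0.
\]
If $v_0\le y$, then $v=v_0$ gives $D\ge(1+2\gamma)(1-s)\ell/2$. If $v_0>y$, then $v=y$ gives $D\ge\gamma\Omega_ny=\ell$. Either way \eqref{eq:claim} holds.

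Apply \eqref{eq:shift} to each term with its own $v$, and use $\sum_{j\in S}|k_j|^\beta\ge\sigma^\beta$. For fixed $\eta\in(0,1)$, the norm of the term is at most
\[
m^{-(1-\eta)(1+\gamma)^\beta/2+o(1)}\prod_{j\in S}Ce^{-\eta|k_j|^\beta}.
\]
The products sum to $(1+C\sum_{|k|>k_0}e^{-\eta|k|^\beta})^n$, which tends to one because $k_0$ grows at least as a power of $n$. Hence $\int q_n^2/b_n\le m^{-(1-\eta)(1+\gamma)^\beta+o(1)}$, which is $o(1/m)$ for small $\eta$. So $h$ is invisible, and Lemma~\ref{lem:reduce} completes the proof.
\end{proof}

The maximum in \eqref{eq:Omega} is attained at $s=0$ exactly when
\[
\ell^{1/\beta-1/2}\le c_\beta\sqrt{nI_0},
\qquad c_\beta=2^{1/\beta}\inf_{0<s\le1}\frac{1-\sqrt{1-s}}{s^{1/\beta}}>0.
\]
The Fisher index is therefore exact until $\log m$ reaches order $n^{\beta/(2-\beta)}$. Far beyond that order, one observation from each study is asymptotically as useful as all $n$.

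\section{Discussion}

\subsection{Why Fisher information is a guarantee}

For one effect, Fisher information limits what can be achieved in every regular model. For a population of effects, it describes what can always be achieved, and the matching limit needs more regularity. The two halves of the proof show why. In \eqref{eq:poisson}, the quantity $1/I_0$ is the variance of an efficient score, which requires one derivative. In Lemma~\ref{lem:imag}, the quantity $I_0$ is the growth of the likelihood in an imaginary direction, which requires analytic continuation.

\subsection{Limitations and extensions}

First, the condition $\log m=o(n)$ cannot be weakened to $\log m=O(n)$. The Cauchy location model is analytic, with $I_0=1/2$. If $\ell\sim Cn$ and $\Lambda_n\to\kappa\in(0,\infty)$, the statistics $e^{itX+|t|}$ give $\limsup R_n^*\le\rho(\kappa\sqrt{C/2})$, which is below $\rho(\kappa)$ for large $C$. We do not determine the risk of a general analytic model in this regime.

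Second, the necessity of analyticity is proved for location models only. Third, outside the range of Corollary~\ref{cor:explicit}, the limit is characterized by the convex problem \eqref{eq:rho} and we give no closed form. Finally, the results give no rate of convergence, and they assume that all studies are observed, whether significant or not.

\section{Conclusion}

In a regular analytic model, $m$ studies improve the resolution of one study by the factor $\sqrt{\log m}$ whenever $m$ is subexponential in $n$. The limiting risk is $\rho(\kappa)$, and it depends on the model only through Fisher information. Every regular testable model does at least this well. A location model is held to this limit for all subexponential $m$ exactly when it is analytic.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Beskos, A., Papaspiliopoulos, O., Roberts, G. O., and Fearnhead, P. (2006). Exact and computationally efficient likelihood-based estimation for discretely observed diffusion processes. \emph{J. R. Stat. Soc. B} 68, 333--382.

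Beyhum, J., Dhaene, G., Pakel, C., and Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear panel models. arXiv:2605.05037.

Boas, R. P. (1954). \emph{Entire Functions}. Academic Press.

Brennan, J., Vinayak, R. K., and Jamieson, K. (2020). Estimating the number and effect sizes of non-null hypotheses. arXiv:2002.07297.

Butucea, C. and Tsybakov, A. B. (2008). Sharp optimality in density deconvolution with dominating bias, I and II. \emph{Theory Probab. Appl.} 52. arXiv:math/0409471.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

Carroll, R. J. and Hall, P. (1988). Optimal rates of convergence for deconvolving a density. \emph{J. Amer. Statist. Assoc.} 83, 1184--1186.

Dolph, C. L. (1946). A current distribution for broadside arrays which optimizes the relationship between beam width and side-lobe level. \emph{Proc. IRE} 34, 335--348.

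Fan, J. (1991). On the optimal rates of convergence for nonparametric deconvolution problems. \emph{Ann. Statist.} 19, 1257--1272.

Glaeser, G. (1963). Racine carr\'ee d'une fonction diff\'erentiable. \emph{Ann. Inst. Fourier} 13, 203--210.

Hait, S. (2026). When is a relevance threshold statistically resolvable? Minimax limits for effect classification. arXiv:2609.15811.

Jin, J. (2008). Proportion of non-zero normal means: universal oracle equivalences and uniformly consistent estimators. \emph{J. R. Stat. Soc. B} 70, 461--493.

Kania, L., Manole, T., Wasserman, L., and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.

Lee, J. and Kennedy, E. H. (2026). Minimax rates for learning smooth populations of parameters. arXiv:2610.04135.

Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

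Nagaev, A. V. (1969). Integral limit theorems taking large deviations into account when Cram\'er's condition does not hold, I. \emph{Theory Probab. Appl.} 14, 51--64.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Tian, K., Kong, W., and Valiant, G. (2017). Learning populations of parameters. arXiv:1709.02707.

van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. M. (2019). Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553.

\endgroup

\section*{Appendix}

\subsection*{A.1 Approximation and duality}

We prove Lemma~\ref{lem:dual}. For (a) with finite $\kappa$, choose $F_0\in\mathcal B_\kappa$ with error $r_0<r$. Let $\chi$ be continuous and integrable, with spectrum in the unit ball and $0\le\chi\le1=\chi(0)$. For small $\eta>0$, the function
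\[
F(x)=F_0\{(1-2\eta)x\}\,\chi(\eta\kappa x)
\]
is integrable and has spectrum in $\{|\omega|\le(1-\eta)\kappa\}$, so $F\in\mathcal D_\kappa$. Outside a fixed large ball, $w_\pm=0$ and $|F|\le r_0$. On that ball, $F\to F_0$ uniformly as $\eta\to0$. This proves (a) for finite $\kappa$. For $\kappa=\infty$, take a continuous function between $w_-$ and $w_+$, and convolve it with an approximate identity of compact spectrum.

For (b), consider the bounded sublinear functional
\[
\mathcal P(h)=\int(w_++r)h^+-\int(w_--r)h^-
\]
on real $L^1$. If the assertion fails, then $\mathcal P\ge0$ on the subspace of real Schwartz functions with compact spectrum in $\{|\omega|>\kappa\}$. The Hahn--Banach theorem gives $F\in L^\infty$ that annihilates this subspace and satisfies $\int Fh\le\mathcal P(h)$ for all $h\in L^1$. The first property places the spectrum of $F$ in $\{|\omega|\le\kappa\}$, so $F$ has a version in $\mathcal B_\kappa$. The second gives $w_--r\le F\le w_++r$ almost everywhere. These inequalities then hold everywhere, because $F$ is continuous and the sets $\{w_-=1\}$ and $\{w_+=0\}$ are the closures of their interiors. This contradicts $r<\rho(\kappa)$.

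\subsection*{A.2 A geometric-mean inequality}

Fix $\eta\in(0,1]$, and write $\operatorname{av}$ for the average over $s\in[-\eta y,\eta y]$. Let $H$ be holomorphic in the unit disc with $|H|\le1$. We show that, for $|w|\le y$ and small $y$,
\begin{equation}
\operatorname{av}\log|H(s)|\ge(1+\delta_y)\log|H(w)|,
\qquad\delta_y=\frac{C}{\log(1/y)}.
\label{eq:geom}
\end{equation}
Both $C$ and the admissible range of $y$ depend only on $\eta$.

We may assume $H(w)\ne0$. Write $H=H_1\prod_aB_a$, where $a$ runs over the finitely many zeros with $|a|<\sqrt y$, counted with multiplicity, and $B_a(z)=(z-a)/(1-\bar az)$. The maximum principle gives $|H_1|\le1$. It suffices to prove \eqref{eq:geom} for each factor.

The function $-\log|H_1|$ is nonnegative and harmonic on $|z|<\sqrt y$. By Harnack's inequality, its values on $|z|\le y$ agree up to a factor $1+O(\sqrt y)$. This proves \eqref{eq:geom} for $H_1$.

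If $|a|\ge2y$, then $|s-a|\ge|w-a|/3$. If $|a|<2y$, then $\operatorname{av}\log|s-a|\ge\log(\eta y)-1$ and $|w-a|\le3y$. The denominator of $B_a$ has modulus between $1/2$ and $2$. In both cases, therefore,
\[
\operatorname{av}\log|B_a(s)|\ge\log|B_a(w)|-C.
\]
Moreover $|B_a(w)|\le4\sqrt y$, so $-\log|B_a(w)|\ge\frac14\log(1/y)$ for small $y$. This proves \eqref{eq:geom} for $B_a$.

\subsection*{A.3 Fisher information in an imaginary direction}

We prove Lemma~\ref{lem:imag}. Its statement is invariant under rescaling of $\theta$, so assume that (A) holds with $r=2$ and that the expansion is valid for $|\theta|\le2$. Put $M=\sum_\alpha2^{|\alpha|}|c_\alpha|\in L^1$, and let $\dot p$ be the vector of first-order coefficients. For almost every $x$, the series $p_z(x)$ is holomorphic in $|z|<2$, bounded by $M(x)$, and nonnegative for real $z$. For $|z|\le1$, its terms of degree at least $j$ sum to at most $M|z|^j$ in modulus. Also $\int p_z=1$. By (Q), $\int_{p_0>0}(e\cdot\dot p)^2/p_0=I_0$ for every unit vector $e$.

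Choose $\eta\in(0,1]$ with $\eta^2/6<\gamma$. By compactness, it suffices to consider sequences $y\to0$ along which $v/y\to v_0$ and $e\to e_0$, and to prove that
\begin{equation}
y^{-2}\Bigl(\int\frac{|p_z|^2}{g}-1\Bigr)\longrightarrow(v_0^2+\eta^2/6)I_0,
\qquad z=\xi+ive,\quad g=g_{\xi,e}.
\label{eq:limit}
\end{equation}
Let $\bar p=\operatorname{av}p_{\xi+se}$, and define
\[
D_y=\frac{|p_z|^2}{g}-2\Re p_z+\bar p=\frac{|p_z-g|^2}{g}+(\bar p-g)\ge0.
\]
If $g(x)=0$, then $w\mapsto p_{\xi+we}(x)$ vanishes identically and $D_y(x)=0$. The left side of \eqref{eq:limit} equals $y^{-2}\int D_y$. We evaluate it by dominated convergence.

\emph{Domination.} Nonnegativity at $\theta=-\sqrt{p_0/M}\,\dot p/|\dot p|$ gives $|\dot p|^2\le4p_0M$, as in Glaeser (1963). Where $p_0=0$, nonnegativity gives $\dot p=0$ directly. With $B=L+1$, it follows that
\begin{equation}
|p_u-p_0|\le2By\sqrt{p_0M}+B^2y^2M
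\qquad\text{for complex }u\text{ with }|u|\le By.
\label{eq:osc}
\end{equation}

Suppose first that $p_0\ge36B^2y^2M$. Then the right side of \eqref{eq:osc} is at most $3By\sqrt{p_0M}\le p_0/2$. The same bound holds for $|g-p_0|$, so $|p_z-g|^2/g\le Cy^2M$. With $t_s=p_{\xi+se}/g$, we have $\operatorname{av}\log t_s=0$, and hence
\begin{equation}
\bar p-g=g\operatorname{av}(t_s-1-\log t_s)\le g\operatorname{av}\frac{(t_s-1)^2}{t_s}\le Cy^2M.
\label{eq:amgm}
\end{equation}

Suppose next that $p_0<36B^2y^2M$. Then \eqref{eq:osc} gives $|p_z|+\bar p\le Cy^2M$. Applying \eqref{eq:geom} to $H(w)=p_{\xi+we}/M$ gives $g/M\ge(|p_z|/M)^{1+\delta_y}$. Therefore
\begin{equation}
\frac{|p_z|^2}{g}\le M\Bigl(\frac{|p_z|}{M}\Bigr)^{1-\delta_y}\le Cy^2M,
\label{eq:small}
\end{equation}
because $y^{-\delta_y}$ is bounded. In both cases $D_y\le Cy^2M$.

\emph{Pointwise limit.} Where $p_0>0$, Taylor expansion gives $p_z-g=iv\,e\cdot\dot p+O(y^2)$ and $t_s=1+s\,e\cdot\dot p/p_0+O(y^2)$. The identity in \eqref{eq:amgm} then yields
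\[
y^{-2}D_y\longrightarrow(v_0^2+\eta^2/6)\,(e_0\cdot\dot p)^2/p_0.
\]
Where $p_0=0$, the series begins with a nonnegative quadratic form. Condition (Q) gives $\int_{p_0=0}p_\theta=o(|\theta|^2)$, so this form vanishes almost everywhere. Thus $|p_z|+\bar p\le Cy^3M$ there, and the first inequality in \eqref{eq:small} gives $y^{-2}D_y\to0$. This proves \eqref{eq:limit}.

\subsection*{A.4 Study-specific nuisance parameters}

We prove Corollary~\ref{cor:nuisance}. For the lower bound, fix $h\in\mathcal H_\kappa$. Choose an interior point $\zeta_0$ whose efficient information $\tilde I$ is so close to $I_*$ that $h\in\mathcal H_{\tilde\kappa}$, where $\tilde\kappa=\kappa(\tilde I/I_*)^{1/2}$. The least favorable line through $(0,\zeta_0)$, parameterized by $\theta$, is an analytic submodel with information $\tilde I$. Proposition~\ref{prop:outside} shows that $h$ is invisible in this submodel.

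For the upper bound, let $\kappa>0$ and write $\vartheta=(\theta,\zeta)$. We modify the proof of Proposition~\ref{prop:inside} in two places.

First we construct a pilot estimator. Truncated scores at finitely many points form a bounded vector statistic whose mean is a smooth function of $\vartheta$ with injective derivative throughout the box. By identifiability and compactness, adding finitely many indicators makes this mean injective. Its inverse is then Lipschitz. By Hoeffding's inequality, the minimum-distance estimator from the first $\lfloor\eta n\rfloor$ observations satisfies
\[
\sup_\vartheta P_\vartheta(|\hat\vartheta-\vartheta|>u)\le Ce^{-cnu^2},\qquad u>0.
\]

Second, we choose the score. Near any $\zeta_0$, take a highly truncated score at $(0,\zeta_0)$. Center it at $(0,\zeta)$, and multiply by the first row of the inverse derivative of its mean at $(0,\zeta)$. A finite cover of $\mathcal Z$ gives uniformly bounded statistics $\psi_\zeta$. At $(0,\zeta)$, the mean of $\psi_\zeta$ is zero, the gradient of that mean is $(1,0)$, and the variance is at most $(1+\eta)/I_*$.

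Now use $\psi=\psi_{\hat\zeta}$ and $A=\mathbf1\{|\hat\theta|\le\delta\}$, and condition on the pilot sample. The event $|\hat\vartheta-\vartheta|>\delta$ has probability at most $Ce^{-cn}$. It is negligible for both moments, since the conditional second moment is always at most $m^C$. Off this event, $A=1$ places $\vartheta$ within $3\delta$ of $(0,\hat\zeta)$. For small $\delta$ the second bound in \eqref{eq:local} then holds with $I_*$, and so $\sup_\vartheta E_\vartheta U_n^2=o(m)$.

The conditional mean of $U_n$ is $AF(\mu/\Delta_n)+o(1)$, where Taylor's theorem gives
\[
\mu=\theta+O(\theta^2+|\hat\zeta-\zeta|^2)
\]
uniformly. Since $n\Delta_n\to\infty$, we have $|\hat\zeta-\zeta|^2=o_P(\Delta_n)$ uniformly. The comparison over three ranges of $\theta$ in Proposition~\ref{prop:inside}, with $2\delta$ in place of $\delta$, now shows that the bias tends to zero.

\subsection*{A.5 Estimates for the stable density}

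We prove \eqref{eq:stablebounds}. For $j=0,1,2$ and $0\le v\le1$,
\begin{equation}
\|f_k^{(j)}(\cdot-iv)\|_f\le C(1+|k|)^je^{|k|v-|k|^\beta}.
\label{eq:fk}
\end{equation}
For $|k|\ge2$, the Fourier transform of the function on the left is supported in $[k-1,k+1]$. Both that transform and its derivative are bounded by the right side. Since $1/f\le C(1+x^2)$, Plancherel's theorem gives \eqref{eq:fk}. For $|k|\le1$, the function is the convolution of $f$ with a member of a bounded family of Schwartz functions, so its modulus is at most $Cf$.

Because $k_0$ grows at least as a power of $n$, \eqref{eq:fk} gives $\|g-f\|_f+\|g'-f'\|_f=o(1/n)$. Because $k_0y\to0$, it also gives $\|g''(\cdot-iv)\|_f\le C$ for $0\le v\le y$. Taylor's theorem and $\|f'\|_f^2=I_0$ then yield
\[
\|g(\cdot-iv)-f\|_f\le\sqrt{I_0}\,v+Cv^2+o(1/n).
\]
Finally $\int g(x-iv)\,dx=1$, so $\|g(\cdot-iv)\|_f^2=1+\|g(\cdot-iv)-f\|_f^2$. Raising this to the power $n/2$ proves \eqref{eq:stablebounds}.

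\end{document}
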